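\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\am}{am}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\calclayout

\title[Optimal Accuracy of Multidimensional Winograd Convolution]{Optimal Accuracy of Multidimensional Winograd Convolution: the Error Need Not Be Squared}
\author{Claude}
\date{Autonomous unpublished manuscript}

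\begin{document}

\begin{abstract}
Winograd convolution saves multiplications in deep neural networks, but it amplifies floating point (FP) error. Two-dimensional convolution is computed by nesting one-dimensional algorithms, and nesting squares the amplification. We show that the squaring can be avoided, and we determine the best possible trade-off in every dimension. Fix a kernel size $r_1\times\dots\times r_d$. Among all real bilinear algorithms with at most $1+\eta$ general multiplications per output, the least amplification is
\[
\exp\Big(\frac{\kappa}{\eta}\sum_{j=1}^d(r_j-1)\Big),\qquad \kappa=\frac{2}{\pi}\times\text{Catalan's constant}=0.5831\ldots,
\]
up to a factor polynomial in $1/\eta$. For a cubical kernel, the best nested algorithm gives the $d$th power of this value. The optimum is attained by a new algorithm that interpolates along elliptic curves and uses blocks of size polynomial in $1/\eta$. The matching lower bound holds for blocks of every size.
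\end{abstract}

\maketitle

\section{Motivation}

Most of the arithmetic in a convolutional deep neural network (DNN) goes into two- and three-dimensional convolutions with small kernels. Since the work of Lavin and Gray \cite{Lavin}, these are often computed with Winograd (Toom-Cook) algorithms. Such an algorithm transforms the kernel and the input, multiplies the results entry by entry, and transforms back. The transforms are shared among many channels. The cost that remains is the number of \emph{general multiplications}, meaning those in the entrywise product.

For a $3\times3$ kernel and an $m\times m$ output block, Toom-Cook uses $(1+2/m)^2$ general multiplications per output. This tends to one as $m$ grows, but FP error keeps $m$ small. Barabasz, Anderson, Soodhalter and Gregg \cite{BASG} analysed the error and found two effects. Their one-dimensional bound grows exponentially with $m$, and their two-dimensional bound is roughly its square. Their measurements agree. With 16 carefully chosen points, the error is about $240$ times that of direct convolution in 1D, and about $19{,}000$ times in 2D.

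The square comes from \emph{nesting}: the 2D transforms are Kronecker products of 1D transforms. Later work has found better points and better 1D building blocks \cite{Alam,BG,Lohia}, and has continued to nest them. This leaves a basic question open. At a given number of multiplications per output, how accurate can \emph{any} algorithm be? In particular, does the square belong to the problem, or only to the method?

We answer this question for every fixed kernel size in every dimension. The contributions are as follows.

\begin{itemize}
\item We construct a non-nested algorithm. At the multiplication count of nested Toom-Cook with blocks of side $m$ in $d$ dimensions, it amplifies error by $(1.7916\ldots)^{m}$, up to a polynomial factor. This is the one-dimensional rate.
\item We prove that no real bilinear algorithm does better, except by a polynomial factor. The bound makes no assumption about points, structure or block size.
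\item We prove that every nested algorithm at that count loses $(1.7916\ldots)^{dm}$, up to a polynomial factor. So does Toom-Cook on a block of side $m$ with any set of points in $\R^d$.
\item We deduce that in one dimension, Toom-Cook with good points is optimal among all real bilinear algorithms, up to a polynomial factor.
\end{itemize}

The results are asymptotic. The new algorithm needs large blocks, and we make no claim that it is better at the sizes used in current software.

\section{Fast Convolution and Its Accuracy}\label{sec:model}

\subsection{Bilinear Algorithms and General Multiplications}

Fix $d\ge1$ and a kernel size $r_1\times\dots\times r_d$ with all $r_j\ge2$. Put
\[
s_j=r_j-1,\qquad s=s_1+\dots+s_d,\qquad F=\prod_j\{0,\dots,s_j\}.
\]
We identify a kernel $h\in\R^F$ with the polynomial $h(t)=\sum_{a\in F}h_at_1^{a_1}\cdots t_d^{a_d}$. An output block of size $n_1\times\dots\times n_d$ has $N=\prod n_j$ entries
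\[
(h*x)_q=\sum_{a\in F}h_ax_{q+a},\qquad 0\le q_j<n_j,
\]
and depends on $\prod(n_j+s_j)$ inputs. A \emph{real bilinear algorithm} is a triple of real matrices such that, for all $h$ and $x$,
\begin{equation}\label{eq:bilinear}
h*x=A^T(Gh\odot B^Tx)=\sum_{k=1}^R(g_k^Th)(b_k^Tx)\,a_k .
\end{equation}
It uses $R$ general multiplications. Its \emph{overhead} is $R/N-1$. The class includes direct convolution, Toom-Cook and its modified form, Winograd's algorithms with polynomials of higher degree, and Fourier methods written in real arithmetic. Each input entry is an output for a suitable kernel, so the $b_k$ span the input space and
\begin{equation}\label{eq:rank}
R\ge\prod_j(n_j+s_j).
\end{equation}
An algorithm is \emph{nested} if $A$, $B$ and $G$ are Kronecker products of the matrices of $d$ one-dimensional real bilinear algorithms.

\begin{definition}
The \emph{weight} of the $k$th term of \eqref{eq:bilinear} is $\|a_k\|\,\|b_k\|\,\|g_k\|$. The \emph{growth factor} of the algorithm is
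\[
\Gamma=\frac1N\sum_{k=1}^R\|a_k\|\,\|b_k\|\,\|g_k\| .
\]
\end{definition}

This is the growth factor of Dai and Lim \cite{DaiLim}, divided by the number of outputs. It does not change when scale factors are moved among the three matrices. We also speak of terms and weights for other bilinear maps between Euclidean spaces, and then regard $\CC^n$ as $\R^{2n}$.

Unmarked norms are Euclidean norms of vectors and spectral norms of matrices. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the kernel size, as do the constants in $O(\cdot)$. Logarithms are natural unless marked, and $\ii$ is the imaginary unit.

\subsection{FP Error}

We use the standard model \cite{Higham}. Each operation, and each stored coefficient, has a relative error of size at most $\varepsilon$. In this model $\Gamma$ bounds the error from both sides. The calculations are standard; see \cite{BASG,DaiLim,Liu}.

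\begin{lemma}\label{lem:fp}
Consider an algorithm with overhead at most $1/2$.
\begin{enumerate}
\item[(a)] If $10R\varepsilon\le1$, then for any order of summation the error vector has norm at most $10RN\,\Gamma\varepsilon\,\|h\|\,\|x\|$.
\item[(b)] Let the entries of $h$ and $x$ be independent and uniform on $(-1,1)$. Give the general multiplications independent relative errors $\pm\varepsilon$ with equally likely signs, and let everything else be exact. Then the root mean square error per output is at least $\Gamma\varepsilon/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:rank}, all dot products have length at most $R$. Each monomial in the expansion of \eqref{eq:bilinear} therefore collects at most $3(R+1)+1\le5R$ rounding factors. So the error is bounded componentwise by $10R\varepsilon\sum_k(|g_k|^T|h|)(|b_k|^T|x|)\,|a_k|$. Now take norms.

(b) The expected squared norm of the error is $\frac{\varepsilon^2}{9}\sum_k\|a_k\|^2\|b_k\|^2\|g_k\|^2$. By the Cauchy--Schwarz inequality this is at least $\varepsilon^2N^2\Gamma^2/(9R)\ge N\varepsilon^2\Gamma^2/16$.
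\end{proof}

Part (b) shows that no analysis in the standard model can guarantee an error below $\Gamma\varepsilon/4$. This remains so with exact transforms, and so with mixed precision or any order of summation.

\subsection{The Trade-off Between Multiplications and Error}

Let $\mathcal G=0.91596\ldots$ be Catalan's constant, and put
\[
\kappa=\frac{2\mathcal G}{\pi}=0.58312\ldots,\qquad e^\kappa=1.79162\ldots.
\]

\begin{theorem}\label{thm:main}
For each kernel size there is a constant $C$ such that the following hold for all $0<\eta\le1/2$.
\begin{enumerate}
\item[(a)] There is a real bilinear algorithm with overhead at most $\eta$, with $N\le\eta^{-C}$, and with
\[
\Gamma\le\eta^{-C}e^{\kappa s/\eta}.
\]
\item[(b)] Every real bilinear algorithm with overhead at most $\eta$, for any block size, has
\[
\Gamma\ge\eta^{C}e^{\kappa s/\eta}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:nested}
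If only nested algorithms are allowed, both parts of Theorem \ref{thm:main} hold with $s$ replaced by $s_*=(\sqrt{s_1}+\dots+\sqrt{s_d})^2$.
\end{theorem}

The block size in part (a) is polynomial. By Lemma \ref{lem:fp}, the same bounds therefore describe the FP error in the standard model, in units of $\varepsilon$. Table \ref{tab:bits} expresses them as bits of precision. Note that $s_*>s$ whenever $d\ge2$, and that $s_*=ds$ for a cubical kernel.

\begin{table}[h]
\caption{Bits of precision lost at $1+\eta$ general multiplications per output, up to an additive $O(\log(1/\eta))$. Coefficients are rounded.}\label{tab:bits}
\begin{tabular}{lcc}
\toprule
Kernel & Best nested algorithm & Best algorithm\\
\midrule
$3$ & $1.68/\eta$ & $1.68/\eta$\\
$3\times3$ & $6.73/\eta$ & $3.37/\eta$\\
$5\times5$ & $13.46/\eta$ & $6.73/\eta$\\
$3\times3\times3$ & $15.14/\eta$ & $5.05/\eta$\\
\bottomrule
\end{tabular}
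\end{table}

\begin{corollary}\label{cor:square}
Let the kernel have side $r$ in $d$ dimensions. Allow $(1+(r-1)/m)^d$ general multiplications per output, which is the count of nested Toom-Cook with output blocks of side $m$. As $m\to\infty$, the least growth factor is $e^{\kappa m+O(\log m)}$. The least growth factor of a nested algorithm is $e^{d\kappa m+O(\log m)}$.
\end{corollary}

\begin{proof}
Here $\eta=s/m+O(m^{-2})$, so $s/\eta=m+O(1)$.
\end{proof}

Sections \ref{sec:elliptic}--\ref{sec:upper} prove Theorem \ref{thm:main}(a). Section \ref{sec:lower}, which is independent of them, proves Theorem \ref{thm:main}(b). Section \ref{sec:nested} proves Theorem \ref{thm:nested}.

\section{Elliptic Toom-Cook Algorithm}\label{sec:elliptic}

After a Fourier transform, convolution multiplies each coefficient by a value $h(\zeta)$, where the \emph{frequency} $\zeta\in\CC^d$ has all $|\zeta_j|=1$. A complex product takes three real multiplications. This gives overhead about $1/2$.

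To get a smaller overhead, we collect the frequencies into groups that lie on real algebraic curves in $\CC^d$. Along each curve we interpolate from the frequencies to real points, and multiply there. Interpolation is then in one variable, whatever the value of $d$. On our curves, each coordinate adds its own share of extra multiplications, while the conditioning of the interpolation does not depend on the coordinates at all.

\subsection{The Curves}

We use the Jacobi functions $\sn,\cn,\dn,\am$ with modulus $k\in(0,1)$. As usual, $k'=\sqrt{1-k^2}$, and $K=K(k)$ and $K'=K(k')$ are the complete elliptic integrals. The classical identities that we need are in \cite[Chapter XXII]{WW}. The ratio $\tau=K'/K$ is a decreasing bijection from $(0,1)$ to $(0,\infty)$, and
\begin{equation}\label{eq:K}
\pi/2\le K(k)\le C\log(2/k').
\end{equation}
Define
\[
\Theta(u)=\frac{1-\cn u}{\sn u}.
\]
This meromorphic function has periods $4K$ and $4\ii K'$.

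\begin{lemma}\label{lem:theta}
Let $\rho$ be real with $|\rho|\ge2$.
\begin{enumerate}
\item[(a)] $\Theta(u+\ii K')=k\sn u+\ii\dn u$. For real $u$, this lies on the upper half of the unit circle.
\item[(b)] $\Theta$ is real or infinite on the lines $\Im u=0$ and $\Im u=2K'$. Modulo the two periods, $\Theta(u)=\rho$ has exactly two solutions, one on each line. At both, $|\Theta'|\ge1$.
\item[(c)] On these lines, $|\Theta(u)-\rho|\ge\frac12\min\{1,\dist(u,\Theta^{-1}(\rho))\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $\sn(u+\ii K')=1/(k\sn u)$, $\cn(u+\ii K')=-\ii\dn u/(k\sn u)$ and $k^2\sn^2u+\dn^2u=1$.

The function $\Theta$ is regular at the common simple poles of $\sn$ and $\cn$. The zeros of $\sn$ in a period cell are $0,2K,2\ii K',2K+2\ii K'$, where $\cn$ equals $1,-1,-1,1$. So $\Theta$ has two simple poles, and takes every value twice.

On the real axis $\Theta=\tan(\frac12\am u)$, which takes every real value once per period. There,
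\[
|\Theta'|=\tfrac12(1+\Theta^2)\dn u\ge\tfrac12(1+\Theta^2)\,|\cn u|=\tfrac12|1-\Theta^2| .
\]
A shift by $2\ii K'$ fixes $\sn$ and negates $\cn$, so $\Theta(u+2\ii K')=1/\Theta(u)$. Hence $\Theta$ also takes every real value on the second line, and satisfies $|\Theta'|\ge\frac12|1-\Theta^2|$ there too. This proves (b).

On either line, $|\Theta'|\ge5/8$ wherever $|\Theta-\rho|\le1/2$. Suppose $|\Theta(u)-\rho|<1/2$, and move along the line in the direction that reduces $|\Theta-\rho|$. We reach a solution within distance $\frac85|\Theta(u)-\rho|$. This proves (c).
\end{proof}

Until the end of Section \ref{sec:upper}, $y\ge2$ is a real parameter larger than a suitable constant. Choose a prime $\ell$ with $y^5\le\ell\le2y^5$, and put
\[
\delta=4y/\ell,\qquad \Lambda=\ell\Z+4\ii y\Z .
\]
For an integer $1\le w<\ell$, take the modulus for which $\tau=w\delta$, and define
\[
t_w(v)=\Theta(K'v/y).
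\]
This function has periods $\ell/w$ and $4\ii y$. So all the $t_w$ are functions on the same elliptic curve $\CC/\Lambda$. They are all real or infinite on $\Im v=0$ and $\Im v=2y$, which we call the \emph{real lines}. They all have modulus one on $\Im v=y$.

\begin{definition}
The \emph{cycle} of type $w$, sign $\sigma=\pm1$ and offset $\beta\in\R$ is the list of $\ell$ points $\sigma\,t_w(m+\beta+\ii y)$, $m\in\Z_\ell$, on the unit circle.
\end{definition}

\subsection{Linear Transform Construction}

We need an analogue of $1/v$ on the curve. Put
\[
\phi(v)=\frac{\pi/(4y)}{\sinh(\pi v/(4y))},\qquad \Phi(v)=\sum_{n\in\Z}\phi(v+n\ell).
\]
Call a meromorphic function $f$ \emph{antiperiodic} if $f(v+\ell)=f(v)$ and $f(v+4\ii y)=-f(v)$. Then $\Phi$ is antiperiodic. Its poles are simple and lie on $\Lambda$, and its residue at $0$ is $1$. If an antiperiodic $f$ has only simple poles, with representatives $\xi$ modulo $\Lambda$, then
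\begin{equation}\label{eq:partial}
f(v)=\sum_\xi(\Res_\xi f)\,\Phi(v-\xi).
\end{equation}
Indeed, the difference is entire and bounded, hence constant, and an antiperiodic constant is zero. We also have
\begin{equation}\label{eq:Phibound}
|\Phi(v)|\le C/\min\{1,\dist(v,\Lambda)\}.
\end{equation}
To see this, assume $|\Re v|\le\ell/2$ and $|\Im v|\le2y$. Then $|\phi(v)|\le\pi/(2|v|)$. The other terms decay geometrically and have bounded sum, since $\ell\ge y\ge1$.

For $\xi$ on a real line, put $\chi(\xi)=1$ if $\Im\xi=0$ and $\chi(\xi)=\ii$ if $\Im\xi=2y$. The function
\[
\Phi_\xi(v)=\chi(\xi)\,\Phi(v-\xi)
\]
satisfies $\Phi_\xi(\bar v)=\overline{\Phi_\xi(v)}$. An antiperiodic function with this symmetry is real on $\Im v=0$ and purely imaginary on $\Im v=2y$.

Take the $2\ell$ \emph{nodes} $\mathcal N=\{m,\ m+2\ii y:\ m=0,\dots,\ell-1\}$. The next lemma replaces the inversion of a Vandermonde matrix. It is the only source of exponential growth in the algorithm.

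\begin{lemma}\label{lem:interp}
For each $z\in\CC^\ell$ there is a unique real vector $(c_\xi)_{\xi\in\mathcal N}$ such that $f=\sum_\xi c_\xi\Phi_\xi$ satisfies $f(m+\ii y)=z_m$ for all $m\in\Z_\ell$. This vector is a real linear function of $z$, and its norm is at most $e^{\pi y}\|z\|$.
\end{lemma}

\begin{proof}
Both spaces have real dimension $2\ell$. So it is enough to start from real coefficients, put $z_m=f(m+\ii y)$, and prove the norm inequality.

Let $0<b<4y$. Integrate $\phi(v)e^{-\ii\omega v}$ around the strip $b-4y\le\Im v\le b$, which contains only the pole at $0$. Using $\phi(v-4\ii y)=-\phi(v)$, we obtain
\[
\int_\R\phi(x+\ii b)e^{-\ii\omega x}\,dx=-\pi\ii\,\frac{e^{(2y-b)\omega}}{\cosh(2y\omega)} .
\]
For a sequence $u$ on $\Z_\ell$, write $\hat u(\omega)=\sum_mu_me^{-\ii\omega m}$, where $\omega\in(2\pi/\ell)\Z$ and $|\omega|\le\pi$. Put
\[
\alpha_\pm(\omega)=\sum_{n\in\Z}\frac{e^{\pm y(\omega+2\pi n)}}{\cosh(2y(\omega+2\pi n))}.
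\]
By Poisson summation and antiperiodicity, the sequences $\Phi(m+\ii y)$, $\Phi(m-\ii y)$ and $\Phi(m-3\ii y)$ have transforms $-\pi\ii\alpha_+$, $\pi\ii\alpha_-$ and $\pi\ii\alpha_+$.

Let $u_m=c_m$ and $u'_m=\ii c_{m+2\ii y}$. Let $z'_m=f(m-\ii y)$, which equals $\overline{z_m}$. Then
\[
\hat z=-\pi\ii(\alpha_+\hat u-\alpha_-\hat u'),\qquad \hat z'=\pi\ii(\alpha_-\hat u+\alpha_+\hat u').
\]
Since $\alpha_\pm$ are real,
\[
|\hat z|^2+|\hat z'|^2=\pi^2(\alpha_+^2+\alpha_-^2)(|\hat u|^2+|\hat u'|^2).
\]
All terms of $\alpha_\pm$ are positive. The terms with $n=0$ give
\[
\max(\alpha_+,\alpha_-)\ge\frac{e^{y|\omega|}}{\cosh(2y\omega)}\ge e^{-\pi y}.
\]
Parseval's identity now gives $2\|z\|^2\ge\pi^2e^{-2\pi y}\sum_\xi c_\xi^2$.
\end{proof}

\subsection{Multiplication Along a Curve}

\begin{theorem}\label{thm:curve}
There are offsets $\beta_1,\dots,\beta_d$ with the following property. Choose any types $1\le w_j<\ell$, signs $\sigma_j$ and integers $m_j$, and put
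\[
\gamma(v)=(\gamma_1(v),\dots,\gamma_d(v)),\qquad\gamma_j(v)=\sigma_j\,t_{w_j}(v+m_j+\beta_j).
\]
Then the bilinear map
\[
\R^F\times\CC^\ell\to\CC^\ell,\qquad(h,z)\mapsto\big(h(\gamma(m+\ii y))\,z_m\big)_{m\in\Z_\ell},
\]
is a sum of $2\ell+2\sum_js_jw_j$ real terms, each of weight at most $y^Ce^{\pi y}$.
\end{theorem}

\begin{proof}
\emph{Offsets.} Let $X\subset\R/\Z$ consist of the real parts of all $v$ such that $\pm t_w(v)\in\{2,\dots,\max_jr_j\}$ for some $w<\ell$. By Lemma \ref{lem:theta}(b), $|X|\le C\ell^2$. Put $\mu=c\ell^{-4}$. Choose $\beta_1,\dots,\beta_d$ in turn so that the sets
\[
\{0\},\ X-\beta_1,\ \dots,\ X-\beta_d
\]
are pairwise at distance at least $\mu$ in $\R/\Z$. Each step excludes a set of measure at most $2\mu|X|(1+d|X|)$, which is below one when $c$ is small.

Let $\mathcal P_j$ be the set of solutions of $\gamma_j(v)\in\{2,\dots,r_j\}$ modulo $\Lambda$, with representatives on the real lines. It has $2s_jw_j$ elements. The sets $\mathcal N,\mathcal P_1,\dots,\mathcal P_d$ are pairwise at distance at least $\mu$ modulo $\Lambda$. Put $\mathcal P=\bigcup_j\mathcal P_j$.

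\emph{Kernel transform.} Let
\[
q(t)=\prod_{j=1}^d\prod_{\rho=2}^{r_j}(t_j-\rho),\qquad \psi_h(v)=\frac{h(\gamma(v))}{q(\gamma(v))}.
\]
Take partial fractions in each variable. This writes $h/q$ as a linear combination of $|F|$ products, in which the $j$th factor is $1$ or one of the functions $1/(t_j-\rho)$. The coefficients are real linear forms in $h$ of norm at most $C$.

We use Lemma \ref{lem:theta} and $K'>1$. The function $1/(\gamma_j-\rho)$ is real on the real lines. Its poles are simple and lie in $\mathcal P_j$, and its residues have size at most $y$. Its size is at most $2y/\mu$ on $\mathcal N$ and on each $\mathcal P_{j'}$ with $j'\ne j$.

Hence $\psi_h$ is $\Lambda$-periodic, and its poles are simple and lie in $\mathcal P$. Its values on $\mathcal N$ and its residues on $\mathcal P$ are real linear forms in $h$, of norm at most $C(2y/\mu)^d\le y^C$.

\emph{Input transform.} Let $f=\sum c_\xi\Phi_\xi$ be the interpolant of $z$ from Lemma \ref{lem:interp}. The numbers $c_\xi$ for $\xi\in\mathcal N$, and $f(\xi)/\chi(\xi)$ for $\xi\in\mathcal P$, are real-valued linear forms in $z\in\R^{2\ell}$. By \eqref{eq:Phibound}, their norms are at most $C\mu^{-1}\sqrt\ell\,e^{\pi y}\le y^Ce^{\pi y}$.

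\emph{Products and output transform.} The function $\psi_hf$ is antiperiodic. Its poles are simple because $\mathcal N$ and $\mathcal P$ are disjoint. So \eqref{eq:partial} gives
\begin{equation}\label{eq:identity}
\psi_hf=\sum_{\xi\in\mathcal N}\big[\psi_h(\xi)\cdot c_\xi\big]\Phi_\xi+\sum_{\xi\in\mathcal P}\Big[\Res_\xi\psi_h\cdot\frac{f(\xi)}{\chi(\xi)}\Big]\Phi_\xi .
\end{equation}
Each bracket is one real general multiplication. Evaluate \eqref{eq:identity} at $m+\ii y$ and multiply by $q(\gamma(m+\ii y))$. The left side becomes $h(\gamma(m+\ii y))z_m$. The output vector of the term $\xi$ has entries $q(\gamma(m+\ii y))\Phi_\xi(m+\ii y)$. Since $|\gamma_j(m+\ii y)|=1$, its norm is at most $C\sqrt\ell$ by \eqref{eq:Phibound}.
\end{proof}

The products at $\mathcal P$ play the part of the point $\infty$ in modified Toom-Cook. Their number is a sum over the coordinates. The factor $e^{\pi y}$ occurs only once.

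\section{Selecting Points}\label{sec:points}

Theorem \ref{thm:curve} handles frequencies whose coordinates come from cycles. A single cycle covers only an arc of the unit circle, and covers it unevenly. Convolution needs uniformly distributed frequencies. We now find the mixture of cycles that supplies them.

\subsection{A Uniform Mixture}

For the modulus with $K'/K=\tau$, define $\theta(\alpha,\tau)\in(0,\pi)$ by $\cos\theta=k\sn(4K\alpha)$. It has period one in $\alpha$. By Lemma \ref{lem:theta}(a),
\begin{equation}\label{eq:angle}
t_w(v+\ii y)=\exp\big(\ii\,\theta(wv/\ell,\,w\delta)\big)\qquad(v\in\R).
\end{equation}
The derivative of $\arcsin(k\sn u)$ is $k\cn u$. Integrating the Fourier series of $\cn$ gives
\[
\theta(\alpha,\tau)=\frac\pi2-\sum_{n=1,3,5,\dots}\frac{2\sin(2\pi n\alpha)}{n\cosh(\pi n\tau/2)}.
\]
Comparison with an integral gives $\sum_{n\ge1}1/\cosh(\pi n\tau/2)\le1/\tau$. Therefore
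\begin{equation}\label{eq:lip}
|\partial\theta/\partial\alpha|\le4\pi/\tau,\qquad|\partial\theta/\partial\tau|\le\pi/\tau .
\end{equation}

\begin{lemma}\label{lem:mix}
The function $4kK/(\pi^2k')$ is a probability density on $0<k<1$. Draw $k$ from it, put $\tau=K'/K$, and draw $\alpha$ independently and uniformly from $\R/\Z$. Then $\theta(\alpha,\tau)$ is uniform on $(0,\pi)$, and
\[
\mathbb E\,\tau=\frac{4\kappa}{\pi},\qquad\mathbb E\,\frac1\tau<\infty,\qquad\mathbb P(\tau>u)\le Ce^{-cu}.
\]
\end{lemma}

\begin{proof}
For fixed $k$ we have $|\partial\theta/\partial\alpha|=4K\sqrt{k^2-\cos^2\theta}$. Each $\theta$ with $|\cos\theta|<k$ is taken twice per period. So $\theta$ has conditional density $1/(2K\sqrt{k^2-\cos^2\theta})$. The mixture has density
\[
\frac2{\pi^2}\int_{|\cos\theta|}^1\frac{k\,dk}{\sqrt{(1-k^2)(k^2-\cos^2\theta)}}=\frac2{\pi^2}\cdot\frac\pi2=\frac1\pi .
\]
This proves uniformity, and also shows that the total mass is one.

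Since $k\,dk/k'=-dk'$,
\[
\mathbb E\,\tau=\frac4{\pi^2}\int_0^1K(k')\,dk'=\frac4{\pi^2}\int_0^{\pi/2}\frac{u\,du}{\sin u}=\frac{8\mathcal G}{\pi^2}=\frac{4\kappa}\pi .
\]
The same substitution and \eqref{eq:K} give $\mathbb E(1/\tau)\le C\int_0^1\log^2(2/k')\,dk'<\infty$. Finally, $\tau\le C\log(2/k)$ and the density of $k$ is bounded near zero. This gives the tail bound.
\end{proof}

\subsection{Point Choice}

With $\tau$ as in Lemma \ref{lem:mix}, put
\[
p_w=\mathbb P(\lceil\tau/\delta\rceil=w),\qquad\nu_w=\lfloor\ell^2p_w\rfloor\quad(1\le w<\ell),\qquad\nu=\sum_{w<\ell}\nu_w .
\]
Let $Z(\beta)$ be the list formed from $\nu_w$ copies of the cycle of type $w$, sign $\sigma$ and offset $\beta$, for each $w<\ell$ and each sign. It has $M=2\nu\ell$ entries. Let $\bar w=\sum_w\nu_ww/\nu$ be the mean type.

\begin{lemma}\label{lem:points}
We have $\ell^3\le M\le2\ell^3$ and
\[
\frac{\bar w}{\ell}\le\frac{\kappa}{\pi y}+Cy^{-5}.
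\]
For every $\beta$, the entries of $Z(\beta)$ have arguments in $(0,2\pi)$. For $0\le\varphi\le2\pi$, the number with argument at most $\varphi$ differs from $M\varphi/(2\pi)$ by at most $CM/y^2$.
\end{lemma}

\begin{proof}
Rounding gives $\sum_{w<\ell}|p_w-\nu_w/\ell^2|\le1/\ell$. Also $\sum_{w\ge\ell}p_w\le\mathbb P(\tau>2y)\le Ce^{-cy}$. Hence $1-Cy^{-5}\le\nu/\ell^2\le1$, which gives the bounds on $M$. Moreover, the distributions $(\nu_w/\nu)$ and $(p_w)$ differ by $O(y^{-5})$ in total variation. Since $\delta\le4y^{-4}$,
\[
\frac{\bar w}\ell=\frac1{4y}\sum_w\frac{\nu_w}\nu\,w\delta\le\frac1{4y}\cdot\frac{\ell^2}\nu\,(\mathbb E\,\tau+\delta)\le\frac\kappa{\pi y}+Cy^{-5}.
\]

Because $\ell$ is prime and $w<\ell$, the numbers $wm$ run through all residues modulo $\ell$. By \eqref{eq:angle}, the arguments in a cycle of type $w$ and sign $+1$ are $\theta(\alpha',w\delta)$, where $\alpha'$ runs through the grid $(w\beta+\Z)/\ell$ in $\R/\Z$.

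Draw $(\alpha,\tau)$ as in Lemma \ref{lem:mix}. Put $w=\lceil\tau/\delta\rceil$, and let $\alpha'$ be the point of that grid nearest to $\alpha$. Given $w$, the point $\alpha'$ is uniform on the grid. By \eqref{eq:lip},
\[
|\theta(\alpha',w\delta)-\theta(\alpha,\tau)|\le(4\pi/\ell+\pi\delta)/\tau\le Cy^{-4}/\tau .
\]
By Markov's inequality, this exceeds $y^{-2}$ with probability at most $Cy^{-2}$. So the distribution function of $\theta(\alpha',w\delta)$ is within $Cy^{-2}$ of the uniform one on $(0,\pi)$. Replacing $p_w$ by $\nu_w/\nu$ changes it by $O(y^{-5})$. The cycles of sign $-1$ have the same arguments shifted by $\pi$.
\end{proof}

\subsection{Correcting the Remaining Discrepancy}

The list $Z(\beta)$ has repeated entries, so it cannot be used for interpolation on the circle. We use it as the spectrum of a unitary matrix instead. Let $S$ be the cyclic shift on $\CC^M$, given by $(Sx)_q=x_{q+1}$.

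\begin{lemma}\label{lem:unitary}
Let $\zeta_1,\dots,\zeta_M$ lie on the unit circle, with arguments in $(0,2\pi)$. Let $L$ be an integer with $1\le L<M-1$. Suppose that, for $0\le\varphi\le2\pi$, the number of arguments at most $\varphi$ is within $L$ of $M\varphi/(2\pi)$. Then there is a unitary matrix $V$ with
\[
\rank\big(S-V\Diag(\zeta)V^*\big)\le3L+2 .
\]
\end{lemma}

This is a form of a known converse to eigenvalue interlacing; see Glebsky and Rivera \cite{GR}. Appendix \ref{app:unitary} gives a short proof. The lemma lets us pay for uneven frequencies with a few extra multiplications, and with no loss of conditioning.

\section{Error in Elliptic Toom-Cook Convolution}\label{sec:upper}

Take the offsets $\beta_j$ from Theorem \ref{thm:curve}. By Lemmas \ref{lem:points} and \ref{lem:unitary}, there are unitary matrices $V_j$ such that
\[
U_j=V_j\Diag(Z(\beta_j))V_j^*\qquad\text{satisfies}\qquad\rank(S-U_j)\le CM/y^2 .
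\]
For $a\in F$ put $S^a=\bigotimes_jS^{a_j}$ and $U^a=\bigotimes_jU_j^{a_j}$. Let $V=\bigotimes_jV_j$. Cyclic convolution of a real kernel with a complex array of side $M$ is the operator
\begin{equation}\label{eq:split}
\sum_{a\in F}h_aS^a=V\Diag\big(h(\zeta)\big)V^*+\sum_{a\in F}h_a(S^a-U^a),
\end{equation}
where $\zeta$ runs through $Z(\beta_1)\times\dots\times Z(\beta_d)$.

The index set of this product is a disjoint union of $(2\nu)^d$ copies of $\Z_\ell^d$. There is one copy for each choice of a cycle in every coordinate. Each copy splits into $\ell^{d-1}$ \emph{diagonals}
\[
\{(m+m_1,\dots,m+m_d):m\in\Z_\ell\}.
\]
The frequencies on a diagonal are exactly the points $\gamma(m+\ii y)$ of one curve from Theorem \ref{thm:curve}. This gives Algorithm \ref{alg:elliptic}. All its linear steps can be merged in advance into three real matrices $G$, $B^T$ and $A^T$.

\begin{algorithm}[h]
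\SetAlgoNoLine
\KwIn{A kernel $h$, and the input tiles $x',x''$, of side $M$, of two adjacent output blocks}
\KwOut{$h*x'$ and $h*x''$}
$x=x'+\ii x''$ and $z=V^*x$\;
\For{each diagonal}{
replace each entry $z_\zeta$ on it by $h(\zeta)z_\zeta$, using \eqref{eq:identity}\;
}
$u=Vz$\;
\For{each $a\in F$}{
add $h_a(S^a-U^a)x$ to $u$, using a real singular value decomposition of $S^a-U^a$\;
}
return the entries of $\Re u$ and $\Im u$ with $0\le q_j<M-s_j$\;
\caption{Elliptic Toom-Cook algorithm}\label{alg:elliptic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The kernel is real, so \eqref{eq:split} acts separately on $x'$ and $x''$. The returned entries involve no wrap-around. Hence the algorithm is exact. We take the two output blocks to be adjacent in the first coordinate, so that they form one block with
\[
N=2\prod_j(M-s_j)\ge2M^d(1-s/M).
\]

There are $M^d/\ell$ diagonals. The mean of each $w_j$ over them is $\bar w$. By Theorem \ref{thm:curve}, the first loop uses $2M^d(1+s\bar w/\ell)$ terms, each of weight at most $y^Ce^{\pi y}$. The unitary maps $V$ and $V^*$ do not change weights.

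The matrix $S^a-U^a$ has norm at most $2$. Replacing one factor at a time shows that its rank is at most $s\cdot(CM/y^2)\cdot M^{d-1}$. Its rank as a real operator is twice its complex rank. Each nonzero singular value gives one term, with kernel form $h_a$ and weight at most $2$. So the second loop uses at most $CM^d/y^2$ terms.

Copying the input into the two overlapping tiles increases weights by a factor of at most $\sqrt2$. Discarding outputs does not increase them. With Lemma \ref{lem:points}, we obtain a constant $C_1$ such that
\[
\frac RN-1\le\frac{\kappa s}{\pi y}+\frac{C_1}{y^2},\qquad\Gamma\le y^Ce^{\pi y},\qquad M\le16y^{15}.
\]

Put $b=\kappa s/\pi$ and $y=b/\eta+C_1/b$. Then $\eta y=b+\eta C_1/b\ge b+C_1/y$, so the overhead is at most $\eta$. Also $\pi y=\kappa s/\eta+O(1)$. This proves the claim for all $\eta$ below some constant $\eta_1$. For $\eta_1\le\eta\le1/2$, use one fixed algorithm with overhead at most $\eta_1$ and enlarge $C$.
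\end{proof}

\section{Error in an Arbitrary Bilinear Algorithm}\label{sec:lower}

We now prove Theorem \ref{thm:main}(b). We first show that, when the overhead is small, almost every kernel form $g_k$ acts like evaluation at a real point. We then compare the determinant of the convolution operator, whose zeros lie on the unit circle, with the product of the kernel forms, whose zeros are mostly real. Only the $R-N$ spare multiplications can account for the difference.

\subsection{Reduction to Cyclic Convolution}

Let $\eta_0\le\eta$ be the true overhead. It is positive by \eqref{eq:rank}. For each $C$ there is a $C'$ with
\[
\kappa s(1/\eta_0-1/\eta)\ge\kappa s(\eta/\eta_0-1)\ge C\log(\eta/\eta_0)-C'.
\]
So the bound for $\eta_0$ implies the bound for $\eta$, with a larger constant. We may therefore assume that
\[
E:=R-N=\eta N .
\]
By \eqref{eq:rank}, $n_j\ge s_j/\eta$ for every $j$.

Apply the algorithm to inputs with period $n_j$ in coordinate $j$. Periodic extension to the input block has norm at most $2^{d/2}$. Let $S_j$ be the cyclic shift in coordinate $j$ on $\R^N$. We obtain
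\begin{equation}\label{eq:cyclic}
T_h:=h(S_1,\dots,S_d)=PD_hQ,\qquad D_h=\Diag(g_k^Th),
\end{equation}
where $P$ is $N\times R$ and $Q$ is $R\times N$. By linearity, this holds for complex $h$ as well.

Rescale each term so that $\|g_k\|=1$, and so that column $k$ of $P$ and row $k$ of $Q$ have equal norms. If a term vanishes, set that column and row to zero and take any unit vector for $g_k$. Then, for the Frobenius norm,
\begin{equation}\label{eq:frob}
N\le\|P\|_F\|Q\|_F\le2^{d/2}N\Gamma .
\end{equation}
The left inequality follows by taking the trace of \eqref{eq:cyclic} for $h=1$. That case also shows that $P$ and $Q$ have rank $N$.

\subsection{Most Kernel Forms Come from Real Points}

We test the algorithm on the kernels
\[
h_z(t)=\prod_j(z-t_j)^{s_j},\qquad z\in\CC .
\]
Put $p_k(z)=g_k^Th_z$. This is a real polynomial of degree at most $s$.

\begin{lemma}\label{lem:real}
For all but at most $3|F|E$ indices $k$, the polynomial $p_k$ is nonzero and has only real roots.
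\end{lemma}

\begin{proof}
For $x\in\R^d$, the kernels $h^a=\prod_j(x_j-t_j)^{s_j-a_j}$, $a\in F$, form a basis of $\R^F$. As a polynomial in $x$, each $g_k^Th^0$ is nonzero, because $g_k\ne0$. Fix $x$ with all $x_j>1$ and all $g_k^Th^0\ne0$. Write $T_a$ and $D_a$ for the matrices of $h^a$ in \eqref{eq:cyclic}. Both $T_0$ and $D_0$ are invertible.

Let $W=QT_0^{-1}P$. Then $WD_0Q=Q$, so $WD_0$ is the identity on a subspace of dimension $N$. Hence $\rank(W-D_0^{-1})\le E$.

For each $a\ne0$, choose $j$ with $a_j>0$. Let $1_j$ be the $j$th unit vector, and put $a'=a-1_j$. The polynomial identity $h^{a'}h^{1_j}=h^0h^a$ gives $T_{a'}T_0^{-1}T_{1_j}=T_a$. That is,
\[
P\,(D_{a'}WD_{1_j}-D_a)\,Q=0 .
\]
The middle factor maps a subspace of codimension $E$ into a subspace of dimension $E$. So its rank is at most $2E$. It follows that the diagonal matrix $D_{a'}D_0^{-1}D_{1_j}-D_a$ has at most $3E$ nonzero entries.

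Exclude the indices of these entries for every $a$. For any remaining $k$, put $u_j=g_k^Th^{1_j}/g_k^Th^0$, which is real. Induction on $\sum a_j$ gives $g_k^Th^a=(g_k^Th^0)\prod_ju_j^{a_j}$. Now write $z-t_j=(z-x_j)+(x_j-t_j)$ and apply the binomial theorem:
\[
p_k(z)=(g_k^Th^0)\prod_j\big(1+u_j(z-x_j)\big)^{s_j}.\qedhere
\]
\end{proof}

From now on we use only the kernels $h_z$. If some $p_k$ is identically zero, replace it by $1$ and set column $k$ of $P$ to zero. Then no $p_k$ is the zero polynomial, and still
\[
T(z):=T_{h_z}=PD(z)Q,\qquad D(z)=\Diag(p_k(z)).
\]
The upper bound in \eqref{eq:frob} remains true. The matrix $T(z)$ is normal, and its determinant is
\begin{equation}\label{eq:Delta}
\Delta(z)=\prod_j(z^{n_j}-1)^{s_jN/n_j}.
\end{equation}

\subsection{A Determinant Estimate}

\begin{lemma}\label{lem:det}
Let $1+\eta\le\lambda\le2$ and $x\in\R$. Suppose that no $p_k$ vanishes at $\ii\lambda$ or at $x$, and put $Y_k=|p_k(\ii\lambda)/p_k(x)|$. Then
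\[
\Big|\frac{\Delta(x)}{\Delta(\ii\lambda)}\Big|\le\big(C\eta^{-s-1}\Gamma\big)^E\,\Big(\frac1E\sum_{k=1}^RY_k^{1/(2s)}\Big)^{2sE}\,\prod_{k=1}^RY_k^{-1}.
\]
\end{lemma}

\begin{proof}
The matrix $\Pi=D(\ii\lambda)QT(\ii\lambda)^{-1}P$ satisfies $\Pi^2=\Pi$ and has rank $N$. For $I\subset\{1,\dots,R\}$ with $|I|=N$, its principal minor is
\[
\det\Pi_{II}=\det P_I\,\det Q_I\,\prod_{k\in I}p_k(\ii\lambda)\big/\Delta(\ii\lambda).
\]
Here $P_I$ consists of the columns in $I$, and $Q_I$ of the rows in $I$. The Cauchy--Binet formula for $\det T(x)$ therefore reads
\begin{equation}\label{eq:CB}
\frac{\Delta(x)}{\Delta(\ii\lambda)}=\sum_{|I|=N}\det\Pi_{II}\prod_{k\in I}\frac{p_k(x)}{p_k(\ii\lambda)} .
\end{equation}

Let $J$ be the complement of $I$, so that $|J|=E$. The product in \eqref{eq:CB} has modulus $\prod_{k\in J}Y_k\cdot\prod_{k\le R}Y_k^{-1}$. The inequality of arithmetic and geometric means gives
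\[
\prod_{k\in J}Y_k\le\Big(\frac1E\sum_{k=1}^RY_k^{1/(2s)}\Big)^{2sE}.
\]
It remains to bound $\sum_I|\det\Pi_{II}|$.

Let $\Pi'=1-\Pi$, which has rank $E$. Write $\Pi=H\Diag(1_N,0)H^{-1}$. Let $I_0=\{1,\dots,N\}$, with complement $J_0$. Then
\[
\det\Pi_{II}=\det H_{II_0}\det(H^{-1})_{I_0I},\qquad\det\Pi'_{JJ}=\det H_{JJ_0}\det(H^{-1})_{J_0J}.
\]
By Jacobi's identity for complementary minors, both have modulus $|\det H_{II_0}\det H_{JJ_0}/\det H|$.

Take a singular value decomposition $\Pi'=U\Sigma V^*$ with $\Sigma$ of order $E$. By Cauchy--Binet, the squared moduli of the maximal minors of $U$ sum to one, and so do those of $V$. The Cauchy--Schwarz inequality then gives
\[
\sum_I|\det\Pi_{II}|=\sum_J|\det\Pi'_{JJ}|\le\det\Sigma\le\big(\|\Pi'\|_*/E\big)^E,
\]
where $\|\cdot\|_*$ is the sum of the singular values.

Finally, $\|D(\ii\lambda)\|\le C$. Also $\|T(\ii\lambda)^{-1}\|\le\eta^{-s}$, because $\ii\lambda$ is at distance at least $\eta$ from the unit circle. By \eqref{eq:frob}, which also gives $\Gamma\ge2^{-d/2}$,
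\[
\|\Pi'\|_*\le R+C\eta^{-s}\|Q\|_F\|P\|_F\le C\eta^{-s}N\Gamma .
\]
Dividing by $E=\eta N$ completes the proof.
\end{proof}

\subsection{Error Estimation}

We average over $x$ with the probability measure
\[
d\omega_\lambda(x)=\frac{\lambda\,dx}{\pi(x^2+\lambda^2)} .
\]
For a polynomial $p$ with $p(\ii\lambda)\ne0$, put
\[
\mathcal L_\lambda(p)=\int\log\Big|\frac{p(x)}{p(\ii\lambda)}\Big|\,d\omega_\lambda(x).
\]

\begin{lemma}\label{lem:int}
Let $1\le\lambda\le2$, and let $p$ be a nonzero polynomial of degree at most $s$.
\begin{enumerate}
\item[(a)] $\int|p(\ii\lambda)/p(x)|^{1/(2s)}\,d\omega_\lambda(x)\le C$.
\item[(b)] If $p$ has only real roots, then $\mathcal L_\lambda(p)=0$. In every case, the mean of $\mathcal L_\lambda(p)$ over $1+\eta\le\lambda\le1+2\eta$ is at most $C\log(1/\eta)$.
\item[(c)] $\int\log|x^n-1|\,d\omega_\lambda(x)\ge\kappa n-C$ for all $n\ge1$.
\end{enumerate}
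\end{lemma}

The proof is in Appendix \ref{app:int}.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $1+\eta\le\lambda\le1+2\eta$. Then $|(\ii\lambda)^n-1|\le2e^{2\eta n}$. Since $n_j\ge1/\eta$, Lemma \ref{lem:int}(c) gives $\mathcal L_\lambda(z^{n_j}-1)\ge n_j(\kappa-C\eta)$. By \eqref{eq:Delta},
\[
\mathcal L_\lambda(\Delta)\ge sN(\kappa-C\eta).
\]

Now take logarithms in Lemma \ref{lem:det} and integrate against $\omega_\lambda$. Bound the middle factor by Jensen's inequality and Lemma \ref{lem:int}(a). For all but finitely many $\lambda$, this gives
\[
\mathcal L_\lambda(\Delta)\le E\log(C\eta^{-s-1}\Gamma)+2sE\log(CR/E)+\sum_{k=1}^R\mathcal L_\lambda(p_k).
\]
By Lemmas \ref{lem:real} and \ref{lem:int}(b), the mean of the last sum over $\lambda$ is at most $CE\log(1/\eta)$. Hence
\[
sN(\kappa-C\eta)\le E\log\Gamma+CE\log(1/\eta).
\]
Dividing by $E=\eta N$ gives $\log\Gamma\ge\kappa s/\eta-C\log(1/\eta)$.
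\end{proof}

\section{Nested versus Elliptic Toom-Cook}\label{sec:nested}

\subsection{Nested Algorithms}

\begin{proof}[Proof of Theorem \ref{thm:nested}]
Let the one-dimensional factors have overheads $\eta_j$ and growth factors $\Gamma_j$. The nested algorithm has $R/N=\prod(1+\eta_j)$ and $\Gamma=\prod\Gamma_j$.

If its overhead is at most $\eta$, then $\sum\eta_j\le\eta$. Put $\eta_j'=\max(\eta_j,\eta^2)$. Theorem \ref{thm:main}(b) in one dimension gives $\Gamma_j\ge\eta^Ce^{\kappa s_j/\eta_j'}$. By the Cauchy--Schwarz inequality,
\[
\sum_j\frac{s_j}{\eta_j'}\ge\frac{s_*}{\eta+d\eta^2}\ge\frac{s_*}\eta-ds_* .
\]
This is the lower bound.

For the upper bound, nest the one-dimensional algorithms of Theorem \ref{thm:main}(a) with $\eta_j=\sqrt{s_j/s_*}\,\log(1+\eta)$. Then $\prod(1+\eta_j)\le1+\eta$, and
\[
\sum_js_j/\eta_j=s_*/\log(1+\eta)\le s_*/\eta+s_* .\qedhere
\]
\end{proof}

The factors in Theorem \ref{thm:nested} may use blocks of any size. So the advantage of Algorithm \ref{alg:elliptic} does not come from its large blocks alone.

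\subsection{One Dimension}

Beckermann \cite{Beckermann} proved that, for every $n\ge3$, some real positive definite Hankel matrix of order $n$ has condition number at most $e^{2\kappa n}$. Together with our lower bound, this shows that one dimension needs no new algorithm.

\begin{corollary}\label{cor:1D}
For $d=1$, Toom-Cook with suitable real points has overhead at most $\eta$ and $\Gamma\le Ce^{\kappa s/\eta}$. It is therefore optimal among all real bilinear algorithms, up to a factor $\eta^{-C}$.
\end{corollary}

\begin{proof}
Take $N=\lceil s/\eta\rceil$ and $n=N+s$. By Gaussian quadrature, Beckermann's matrix can be written as $V^TDV$. Here $V$ is a square Vandermonde matrix with distinct real points, and $D$ is positive and diagonal.

Use these points. Then $a_k$ and $g_k$ are initial segments of row $v_k$ of $V$, and $b_k$ is column $k$ of $V^{-1}$. We have $\|a_k\|\|g_k\|\le\sqrt{r_1}\,\|v_k\|$. Moreover $\|v_k\|\|b_k\|$ is at most the condition number of $D^{1/2}V$, which is at most $e^{\kappa n}$.
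\end{proof}

\subsection{Points That Do Not Form a Grid}

One might hope to avoid the square by keeping Toom-Cook and moving its points off the grid. Take $R=\prod(n_j+s_j)$ points $x_k\in\R^d$ that are unisolvent for the polynomials of degree less than $n_j+s_j$ in each $t_j$. Let $a_k$ and $g_k$ list the values at $x_k$ of the monomials indexed by the output block and by $F$. Let $b_k$ be the coefficient vector of the $k$th Lagrange polynomial. These vectors satisfy \eqref{eq:bilinear}.

\begin{theorem}\label{thm:grid}
Every such algorithm has $\Gamma\ge cR^{-3/2}e^{\kappa(n_1+\dots+n_d)}$.
\end{theorem}

\begin{proof}
For $\xi\in\CC$ put $\xi^-=\Re\xi-\ii|\Im\xi|$, and let $W_n(t)=\prod_{\xi^n=1}(t-\xi^-)$. For real $x$,
\[
|W_n(x)|=|x^n-1|\le2\max(1,|x|)^n .
\]
Formula \eqref{eq:poisson} and Lemma \ref{lem:int}(c), with $\lambda=1$, give $|W_n(\ii)|\ge ce^{\kappa n}$.

Put $W(t)=\prod_jW_{n_j+s_j-1}(t_j)$. Then $|W(x_k)|\le2^d\|a_k\|\|g_k\|$. The coefficient vector of $W$ is $\sum_kW(x_k)b_k$, so its norm is at most $2^dN\Gamma$. Hence
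\[
ce^{\kappa(n_1+\dots+n_d)}\le|W(\ii,\dots,\ii)|\le2^d\sqrt R\,N\Gamma .\qedhere
\]
\end{proof}

\section{Multiple Channels}

Algorithm \ref{alg:elliptic} has the form \eqref{eq:bilinear}, so it fits the usual multi-channel scheme \cite{Lavin}. With $c_{\mathrm{in}}$ input channels, each output channel is
\[
A^T\Big(\sum_{l=1}^{c_{\mathrm{in}}}Gh_l\odot B^Tx_l\Big).
\]
With $c_{\mathrm{out}}$ output channels and stored kernel transforms, one block takes $Rc_{\mathrm{in}}c_{\mathrm{out}}$ multiply-adds. The transforms, applied as dense matrices, take $O(R^2(c_{\mathrm{in}}+c_{\mathrm{out}}))$ further operations. Since $R\le\eta^{-C}$, channel counts polynomial in $1/\eta$ make this cost negligible.

\begin{corollary}
Use Algorithm \ref{alg:elliptic} with pairwise summation over channels, as proposed in \cite{BASG}. There is a constant $C$ such that, whenever $\eta^{-C}(1+\log c_{\mathrm{in}})\varepsilon\le1$, the error in each output channel has norm at most
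\[
\eta^{-C}(1+\log c_{\mathrm{in}})\,e^{\kappa s/\eta}\,\varepsilon\sum_l\|h_l\|\,\|x_l\| .
\]
\end{corollary}

\begin{proof}
In the proof of Lemma \ref{lem:fp}(a), each monomial collects at most $\lceil\log_2c_{\mathrm{in}}\rceil$ more rounding factors. Apply Theorem \ref{thm:main}(a).
\end{proof}

\section{Related Work}

Winograd \cite{Winograd} determined the least number of general multiplications for convolution, and showed that the algorithms attaining it come from evaluation and interpolation. Lemma \ref{lem:real} can be read as a version of that fact which tolerates spare multiplications. Lavin and Gray \cite{Lavin} brought the nested algorithms to DNNs.

The starting point of this paper is the analysis of Barabasz et al.\ \cite{BASG}. They gave upper bounds on the error of Toom-Cook in one and two dimensions, noted the squaring, and searched for good points. Ju and Solomonik \cite{JS} gave upper bounds for general bilinear convolution algorithms and for their nested forms. Accuracy has also been improved by scaling \cite{Vincent}, by polynomials of degree two \cite{BG}, and by wider searches for points \cite{Alam,Lohia}. The two-dimensional algorithms in these four papers are nested, so Theorem \ref{thm:nested} applies to them. They address small blocks, where our bounds say little.

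The closest earlier lower bound is due to Beckermann \cite{Beckermann}; see also Pan \cite{Pan}. Beckermann found the rate $e^{\kappa n}$ for optimally scaled real Vandermonde matrices. Thus the constant $\kappa$, and the best rate of one-dimensional Toom-Cook, are his. Theorem \ref{thm:grid} is a direct multivariate analogue. These results concern interpolation at the minimal number of points. We know of no earlier result that gives the optimal exponent over all algorithms in two or more dimensions, and of no earlier algorithm that beats the nested exponent.

Growth factors for bilinear algorithms go back to Bini and Lotti \cite{BL}, and we use the form given by Dai and Lim \cite{DaiLim}. Liu \cite{Liu} proves precision bounds over all formulas for a fixed bilinear map and a fixed number of products, as the required accuracy grows. In our setting the block size is unbounded, and the number of products per output is constrained.

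Several parts of the construction have precedents. Multiplication by interpolation on algebraic curves is due to Chudnovsky and Chudnovsky \cite{CC}, and Shokrollahi \cite{Shokrollahi} developed the elliptic case. There, curves supply more points over a finite field. Here they are used to control conditioning. Nussbaumer and Quandalle \cite{NQ} reduced multidimensional convolution to families of one-dimensional products in order to save operations. Lemma \ref{lem:unitary} is known in sharper form \cite{GR}. The mixture in Lemma \ref{lem:mix} is in the spirit of Buyarov and Rakhmanov \cite{BR}, who represent a measure as an average of equilibrium measures.

\section{Conclusions}

For a fixed kernel, the least growth factor at $1+\eta$ general multiplications per output is $e^{\kappa s/\eta}$, up to a polynomial factor, where $s=\sum_j(r_j-1)$. Toom-Cook attains it in one dimension. In two or more dimensions no nested algorithm does. For a cubical kernel, nesting loses asymptotically $d$ times as many bits as necessary. The squared error of 2D Winograd convolution is therefore a property of the method, and interpolation along elliptic curves removes it.

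Our construction uses blocks of side $O(\eta^{-15})$, and we have not tried to reduce this exponent. It remains open how small a block can be while still beating nested Toom-Cook. The lower bound concerns exact real bilinear algorithms in the standard model of rounding. It does not cover modular arithmetic or approximate algorithms.

\appendix

\section{Proof of the Low-Rank Correction Lemma}\label{app:unitary}

\begin{proof}[Proof of Lemma \ref{lem:unitary}]
We start with interlacing real numbers $a_1<b_1<\dots<a_n<b_n$. Counting signs shows that
\[
u_j^2=-\prod_k(a_j-b_k)\Big/\prod_{k\ne j}(a_j-a_k)
\]
is positive, so this defines a real vector $u$. The characteristic polynomial of $\Diag(a)+uu^T$ is $\prod_k(z-a_k)\cdot\big(1-\sum_ju_j^2/(z-a_j)\big)$. It is monic and agrees with $\prod_k(z-b_k)$ at every $a_j$. So the eigenvalues are the $b_k$.

The Cayley transform $X\mapsto1-2\ii(X+\ii)^{-1}$ takes Hermitian matrices to unitary matrices, and preserves the rank of a difference. It sends the eigenvalue $-\cot(\varphi/2)$ to $e^{\ii\varphi}$, and $-\cot(\varphi/2)$ is increasing on $(0,2\pi)$. Suppose then that
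\[
0<\varphi_1<\varphi'_1<\dots<\varphi_n<\varphi'_n<2\pi .
\]
It follows that $\Diag(e^{\ii\varphi_k})$ differs by rank one from a unitary matrix with eigenvalues $e^{\ii\varphi'_k}$.

Now sort the arguments of the $\zeta_k$ as $\varphi_1\le\dots\le\varphi_M$. The hypothesis gives
\[
k-L\le M\varphi_k/(2\pi)\le k-1+L .
\]
For $1\le k\le M-L-1$, put $\varphi'_k=2\pi(k+L)/M$. Then $\varphi_k<\varphi'_k<2\pi$. Also $\varphi'_k<\varphi_{k+2L+1}$ whenever the right side is defined.

Split these indices into residue classes modulo $2L+1$. Within each class the two lists interlace strictly. So a change of rank one turns that diagonal block of $\Diag(\zeta)$ into a unitary block with eigenvalues $e^{\ii\varphi'_k}$. Replace the other $L+1$ diagonal entries by the $M$th roots of unity that have not been used.

The total change has rank at most $(2L+1)+(L+1)$. The new matrix is unitary, and has each $M$th root of unity once as an eigenvalue. It therefore equals $V^*SV$ for some unitary $V$.
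\end{proof}

\section{Proof of the Integral Estimates}\label{app:int}

\begin{proof}[Proof of Lemma \ref{lem:int}]
(a) The ratio $|p(\ii\lambda)/p(x)|$ is a product of at most $s$ factors $|\ii\lambda-\xi|/|x-\xi|$, one for each root $\xi$. By H\"older's inequality, it is enough to bound the integral of the square root of one factor, uniformly in $\xi$. That square root is at most $1+|\ii\lambda-x|^{1/2}|x-\Re\xi|^{-1/2}$. Its integral against $\omega_\lambda$ is at most
\[
1+C\int_\R(1+x^2)^{-3/4}\,|x-\Re\xi|^{-1/2}\,dx\le C .
\]

(b) Put $\xi^-=\Re\xi-\ii|\Im\xi|$. For real $x$ we have $|x-\xi|=|x-\xi^-|$. Poisson's formula for the upper half-plane gives
\begin{equation}\label{eq:poisson}
\int\log|x-\xi|\,d\omega_\lambda(x)=\log|\ii\lambda-\xi^-| .
\end{equation}
Hence
\[
\mathcal L_\lambda(p)=\sum_{p(\xi)=0,\ \Im\xi>0}\log\frac{|\xi+\ii\lambda|}{|\xi-\ii\lambda|},
\]
with roots counted by multiplicity. The sum is empty when all roots are real. Each term is at most $\log(1+4/|\lambda-\Im\xi|)$. Its mean over an interval of length $\eta$ is therefore at most
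\[
\frac2\eta\int_0^{\eta/2}\log(1+4/u)\,du\le C\log(1/\eta).
\]

(c) For real $x\ne0$,
\[
|x^n-1|\ge\max(1,|x|)^n\,\big(1-\min(|x|,1/|x|)\big).
\]
The logarithm of the last factor has integral at least $-C$, uniformly for $1\le\lambda\le2$. The measure $\omega_\lambda$ is the image of $\omega_1$ under multiplication by $\lambda\ge1$. So
\[
\int\log\max(1,|x|)\,d\omega_\lambda(x)\ge\frac2\pi\int_1^\infty\frac{\log x}{1+x^2}\,dx=\frac{2\mathcal G}\pi=\kappa .\qedhere
\]
\end{proof}

\end{document}
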